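# Estimating the eigenvalues of a Gaussian covariance matrix from a nearly minimal number of observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two estimators of the eigenvalues of a covariance matrix $R$ are constructed from $N$ real or complex Gaussian observations. Neither needs the multiplicities or an eigenvalue splitting condition. The first returns a whole spectrum. With high probability, no test can reliably tell it from the true spectrum using $c\min(N,\mathsf r)$ observations and unknown eigenvectors, where $\mathsf r=\operatorname{tr}R^2/\|R\|^2$ and $c$ depends only on the error levels. When $N=O(\mathsf r)$, this estimator is therefore optimal for all functions of the eigenvalues at once, up to a constant factor in the sample size. The second is a confidence interval for the $k$th eigenvalue. It is valid and optimal in the same sense for every covariance matrix, dimension and $k$, up to a factor $O((\log\log N)^3)$ in the sample size.

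## I. INTRODUCTION

Principal component analysis, source enumeration and noise power estimation all depend on the eigenvalues $\gamma_1\ge\dots\ge\gamma_M$ of a covariance matrix $R$. The sample eigenvalues are inconsistent when the number $N$ of observations is comparable to $M$. Mestre [1], [2] found a consistent correction, assuming that there are finitely many distinct eigenvalues, that their multiplicities are known, and that the sample eigenvalues split into the corresponding clusters. His simulations showed that useful estimates remain available without splitting. Two questions follow. How accurately can the eigenvalues of a given matrix be estimated? Can one procedure attain that accuracy without knowing which kind of spectrum it faces?

Later work weakened the assumptions. Moment methods remove the splitting condition for finitely many distinct eigenvalues [3], [4]. General spectral distributions can be estimated consistently [5], [6], and Kong and Valiant [7] bounded the average eigenvalue error. Deitmar [8] obtained the rate $N^{\varepsilon-1}$ for holomorphic linear statistics, and gave numerical evidence of a $1/\log N$ barrier for the distribution function. Sharp detection limits are known for perturbations of the identity [9], [10], and worst-case rates have recently been found for the analogous quantum problem [11]. These results concern particular functionals, particular spectra or worst cases. To our knowledge, no estimator was known to be optimal for each eigenvalue of each covariance matrix.

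The objective of this paper is to answer both questions for Gaussian data, up to a factor in the sample size. For fixed error levels, the factor is a constant when $N=O(\operatorname{tr}R^2/\|R\|^2)$, which includes the regime of [1]. In that case the answer covers every function of the spectrum. For individual eigenvalues of an arbitrary matrix, the factor is $O((\log\log N)^3)$.

Our benchmark is the two-point modulus of Donoho and Liu [12], localized as in [13]. Estimators that serve many symmetric functionals at once are known for discrete distributions [14], [15]. The main new ingredient here is Proposition 2, a dimension-free criterion, without logarithmic factors, for two spectra to be indistinguishable. Its proof uses a quantitative version of the short paths between real-rooted polynomials studied by Kostov [16], and cycle statistics of the kind used in [7], [17].

## II. THE LIMITS OF ANY ESTIMATOR

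We make a single assumption.

**(As1)** The columns of the $M\times N$ matrix $Y$ are independent, centered, real or circular complex Gaussian vectors with covariance $R\succeq0$.

A *spectrum* is a vector $\gamma_1\ge\dots\ge\gamma_M\ge0$. The law of the Gram matrix $G=Y^HY$ depends on $R$ only through its spectrum. Let $d_n(\gamma,\gamma')$ be the total variation distance between the laws of $G$ under two spectra, when there are $n$ observations. If the eigenvectors of $R$ are drawn from the Haar measure, $G$ is sufficient. Thus $d_n$ is also the distance between the two resulting laws of the data.

Fix $\tau\in(0,1)$. For a map $\Theta$ from spectra to a metric space, define

$$\omega_\Theta(n,\gamma)=\sup\{\operatorname{dist}(\Theta(\gamma),\Theta(\gamma')):d_n(\gamma,\gamma')\le\tau\},$$

$$\mathcal S_k(n,\gamma)=\{\gamma'_k:d_n(\gamma,\gamma')\le\tau\}.$$

These quantities limit every procedure based on $n$ observations, by Le Cam's argument applied to the Haar mixtures.

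- If $d_n(\gamma,\gamma')\le\tau$, any estimator of $\Theta$ errs by at least half of $\operatorname{dist}(\Theta(\gamma),\Theta(\gamma'))$, with probability at least $(1-\tau)/2$, at some covariance with spectrum $\gamma$ or $\gamma'$.
- Let an interval cover the $k$th eigenvalue with probability at least $1-\alpha$ for every $R$. Given two points of $\mathcal S_k(n,\gamma)$, it contains both with probability at least $1-2\alpha-2\tau$ at some covariance with spectrum $\gamma$.

Throughout, $0<\alpha\le1/2$, and $c,C$ are positive absolute constants that may change from line to line. Subscripts indicate any dependence.

## III. CHARACTERIZATION OF THE OBSERVABLE PART OF THE SPECTRUM

We identify a spectrum with its counting measure, and also consider positive measures $\nu$ on $[0,\infty)$ of mass $M$ with finite second moment. *Rounding* $\nu$ means replacing its tail function $\nu(t,\infty)$ by the nearest integer, which produces a spectrum. Define

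$$\chi_\nu(z)=\exp\int\log(1-t/z)\,d\nu(t),\qquad V_\nu(z)=\int\frac{t^2}{|z-t|^2}\,d\nu(t).$$

The splitting condition of [1] for a spectral gap says that $V_\gamma<N$ somewhere in the gap. The complex domain $\{V_\gamma<N\}$ also appears in [8]. By the triangle inequality,

$$V_\nu(z')\le\big(1+|z-z'|/\operatorname{Im}z'\big)^2\,V_\nu(z),\qquad \operatorname{Im}z'>0.\tag{1}$$

Let $e_j$ denote the $j$th elementary symmetric function of the eigenvalues of a matrix, and put $(N)_j=N!/(N-j)!$. With $\hat t$ the smallest eigenvalue of $G$, we estimate $\chi_\gamma$ by

$$\hat\chi(z)=e^{-\hat t/z}\sum_{j=0}^N\frac{e_j(\hat tI_N-G)}{(N)_j\,z^j}.\tag{2}$$

For $N>M$ we have $\hat t=0$, and (2) is the usual unbiased estimator given by the Cauchy–Binet formula. The shift $\hat t$ allows arbitrarily large $M$.

Fix a small absolute constant $\epsilon$ and put $L=C_*\log\log(20N)$, with $C_*$ large. Both constants are determined in Appendix C. We say that $\nu$ *fits* on a set if $|\log(\hat\chi/\chi_\nu)|\le\epsilon$ there. Define the cones

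$$\mathcal K(x,\eta)=\{t+\mathrm iy:\ y>0,\ y\ge\eta,\ |t-x|\le Ly\}.$$

The first proposition says that $\chi_\gamma$ can be estimated where $V_\gamma$ is sufficiently small compared with $N$.

**Proposition 1:** Let $v\ge1$. Under (As1), $\gamma$ fits on the set $\mathcal R$ with probability at least $1-\alpha$ in each of the following cases.

1. $\mathcal R=\{|z|\ge\rho\}$, where $\rho\ge2\gamma_1$, $\sum\gamma_i^2\le v\rho^2/4$, and $N\ge C_1v\log^2(2/\alpha)$.
2. $\mathcal R=\mathcal K(x,\eta)$, where $V_\gamma\le v$ on $\mathcal R$, and $N\ge C_1v\log^2(L/\alpha)$.

Here $C_1$ is an absolute constant.

The second says that local rearrangements are invisible where $V_\gamma$ is large.

**Proposition 2:** Let $x\ge0$ and $r>0$. Suppose that the spectra $\gamma,\gamma'$ have the same eigenvalues outside $[x-r,x+r]$, and that

$$\Big|\sum_i(\gamma_i'-x)^j-\sum_i(\gamma_i-x)^j\Big|\le r^j\qquad\text{for all }j\ge1.\tag{3}$$

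If $V_\gamma(x+\mathrm ir)\ge C_\tau n$, then $d_n(\gamma,\gamma')\le\tau$.

The third turns a measure that fits into such a rearrangement. Call $x'\ge0$ a *$k$th quantile* of $\nu'$ if $\nu'[x',\infty)\ge k$ and $\nu'(x',\infty)\le k-1$.

**Proposition 3:** Let $x=\gamma_k$, let $x'$ be a $k$th quantile of $\nu'$, and let $\eta>0$. Suppose that on $\mathcal K(x,\eta)\cap\mathcal K(x',\eta)$ we have $V_\gamma,V_{\nu'}\le N$ and $|\log(\chi_{\nu'}/\chi_\gamma)|\le2\epsilon$. Then $|x-x'|\le L\eta/4$. Moreover, there is a spectrum $\gamma'$ with $\gamma'_k=x'$ that agrees with $\gamma$ outside $[x-r,x+r]$ and satisfies (3), with $r=CL\eta$.

The three propositions are proved in Appendices A, B and C.

## IV. MAIN RESULTS

### A. The whole spectrum

Let $\hat\rho$ be the smallest power of two for which some measure supported in $[0,\hat\rho/2]$ fits on $\{|z|\ge\hat\rho\}$. Round such a measure to obtain $\hat\gamma$. The minimum exists when $G\ne0$: the measure $M\delta_0$ fits for large radii, and a fit at every radius would force $\hat\chi\equiv1$, hence $\operatorname{tr}G=0$. If a class $\mathcal F$ of spectra is known to contain $\gamma$, the search may instead be restricted to $\mathcal F$.

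**Theorem 1:** Assume (As1) and $R\ne0$, and put $\mathsf r=\operatorname{tr}R^2/\|R\|^2$. With probability at least $1-\alpha$,

$$d_n(\hat\gamma,\gamma)\le\tau\qquad\text{for all }n\le c_\tau\min\Big(\frac{N}{\log^2(2/\alpha)},\ \mathsf r\Big).$$

On this event, simultaneously for all maps $\Theta$,

$$\operatorname{dist}(\Theta(\hat\gamma),\Theta(\gamma))\le\omega_\Theta(n,\gamma).$$

If the search is restricted to $\mathcal F\ni\gamma$, the same holds with the supremum in $\omega_\Theta$ restricted to $\mathcal F$.

*Proof:* Put $v=N/(C_1\log^2(2/\alpha))$. We may assume $v\ge1$, since otherwise there is no $n$ to consider. Let $\rho$ be the smallest power of two with $\rho\ge2\gamma_1$ and $\sum\gamma_i^2\le v\rho^2/4$.

On the event of Proposition 1 we have $\hat\rho\le\rho$. The fitted measure $\nu'$ is therefore supported in $[0,\rho/2]$, and $|\log(\chi_{\nu'}/\chi_\gamma)|\le2\epsilon$ on $\{|z|\ge\rho\}$. By Cauchy's estimates, the $j$th moments of $\nu'$ and $\gamma$ differ by at most $2\epsilon j\rho^j$. Rounding changes the $j$th moment by at most $(\rho/2)^j$. Hence $\gamma$ and $\hat\gamma$ satisfy (3) with $x=0$ and $r=2\rho$. Finally,

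$$V_\gamma(2\mathrm i\rho)\ge\frac{\sum\gamma_i^2}{5\rho^2}\ge c\min(v,\mathsf r),$$

and Proposition 2 applies. ∎

In the model of [1], $\mathsf r\asymp M\asymp N$, so $n$ is a fixed fraction of $N$. No continuity of $\Theta$ is required. It may be an eigenvalue, a gap, a number of sources, or the entire spectrum in any metric.

### B. Individual eigenvalues of an arbitrary matrix

Put $v=N/(C_1\log^2(L/\alpha))$. If $v<1$, set $\hat{\mathcal I}_k=[0,\infty)$. Otherwise call $x'$ *admissible* if there are a measure $\nu'$ and a height $\eta'\ge0$ such that:

1. $x'$ is a $k$th quantile of $\nu'$;
2. $\nu'$ fits on $\mathcal K(x',\eta')$, and $V_{\nu'}\le v$ there;
3. either $\eta'=0$, or $V_{\nu'}(x'+\mathrm iL\eta')\ge v/(9L^2)$.

Let $\hat{\mathcal I}_k$ be the convex hull of the admissible values. For fixed $(x',\eta')$, these constraints are convex in $\nu'$, as is the fit in Section IV-A for a fixed radius.

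**Theorem 2:** Under (As1), for every $M,N,R$ and $k$, with probability at least $1-\alpha$ we have $\gamma_k\in\hat{\mathcal I}_k$ and

$$\hat{\mathcal I}_k\subset\operatorname{conv}\mathcal S_k(n,\gamma)\qquad\text{for all }n\le\frac{c_\tau N}{L^2\log^2(L/\alpha)}.$$

For fixed $\alpha$ the denominator is $O((\log\log N)^3)$. Replacing $\alpha$ by $\alpha/M$ gives the statement for all $k$ simultaneously.

*Proof:* We may assume $v\ge1$. Put $x=\gamma_k$, and let $\eta\ge0$ be minimal such that $V_\gamma\le v$ on $\mathcal K(x,\eta)$. If $\eta>0$, then $V_\gamma=v$ at some point of height $\eta$ in the cone. By (1), $V_\gamma(x+\mathrm iL\eta)\ge v/(9L^2)$. Thus $x$ is admissible on the event of Proposition 1.

On that event, let $x'$ be admissible through $(\nu',\eta')$, and put $\eta_*=\max(\eta,\eta')$. Both measures have an atom at their $k$th quantile, so $\eta_*=0$ forces $x=x'=0$. Otherwise Proposition 3 applies at height $\eta_*$. We claim that

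$$V_\gamma(z)\ge cv/L^2-1\qquad\text{at }z=x+\mathrm iy,\quad y=L\eta_*.\tag{4}$$

This has been shown if $\eta_*=\eta$. If $\eta_*=\eta'$, then $|x-x'|\le y/4$ and (1) give $V_{\nu'}(z)\ge cv/L^2$. Put $f=\log(\chi_{\nu'}/\chi_\gamma)$. Since the two measures have the same mass,

$$z^2f'(z)=\int\Big(t+\frac{t^2}{z-t}\Big)\,d(\nu'-\gamma)(t).\tag{5}$$

Both cones contain the disc of radius $y/2$ about $z$, so $|f'(z)|\le4\epsilon/y$. Taking imaginary parts in (5), and using $V_\gamma(z)\ge x^2/y^2$, we obtain

$$|V_{\nu'}(z)-V_\gamma(z)|\le4\epsilon|z|^2/y^2\le4\epsilon(1+V_\gamma(z)).$$

This proves (4). By (1), (4) and Proposition 2, the spectrum $\gamma'$ supplied by Proposition 3 satisfies $d_n(\gamma,\gamma')\le\tau$. Hence $x'\in\mathcal S_k(n,\gamma)$. ∎

## V. EXAMPLES

In the first two examples $N\asymp M$, constants may depend on the model, and $n$ is a sufficiently small multiple of $M$. The proof of Theorem 1 shows that, with probability $1-\alpha$, $\hat\gamma$ is bounded and its $j$th moment is within $C^j$ of the true one.

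*Finitely many eigenvalues with unknown multiplicities.* Take fixed distinct positive values $\lambda_m$, with multiplicities proportional to $M$. Let $k$ be the $j$th index from the nearer end of its block. The optimal error for $\gamma_k$ has order $j^{-1/2}$, with or without splitting.

For the upper bound, the test polynomial $\prod_m(t-\lambda_m)^2$ gives $\sum_i\operatorname{dist}(\hat\gamma_i,\{\lambda_m\})^2\le C$. Hermite interpolation polynomials then show that the number of estimates closest to each $\lambda_m$ is within $C$ of its multiplicity. Hence $|\hat\gamma_k-\gamma_k|\le Cj^{-1/2}$. For the lower bound, move the $j$ eigenvalues at that end of the block outward by $cj^{-1/2}$, move $j-1$ at the other end in the opposite direction, and apply Proposition 2.

*A continuous spectrum.* Let $\gamma_k=2-k/M$. For $M/4\le k\le3M/4$, the same estimator attains the optimal order, which is now $1/\log M$.

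Selberg's one-sided approximations of degree $j$ to a step function [18, Ch. 1] bound the error in the tail function by $CM/j+C^j$. Taking $j=c\log M$ gives the upper bound. Conversely, write $2t-3=\cos\phi$, multiply the uniform density by $1+\sin((j+1)\phi)$, and round. Before rounding, the moments of order below $j$ are unchanged. For $j\ge\log_2M$, condition (3) therefore holds with $x=3/2$ and constant $r$. For one of any two consecutive values of $j$, the $k$th eigenvalue moves by at least $c/j$.

*Splitting.* In an arbitrary spectrum, let $x$ be the midpoint and $r$ the length of a gap $(\gamma_{k+1},\gamma_k)$. Replacing $\gamma_k$ by $\gamma_{k+1}$ satisfies (3), and $V_\gamma(x+\mathrm ir)\ge V_\gamma(x)/5$. If the splitting condition fails by a large enough constant factor, no procedure can reliably determine how many eigenvalues lie on each side of the gap.

## VI. CONCLUSIONS

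For Gaussian data, the function that defines the splitting condition, extended to the complex plane, governs the accuracy with which eigenvalues can be estimated. Fitting the statistic (2) attains that accuracy up to a constant factor in the sample size when $N=O(\mathsf r)$. For individual eigenvalues of any matrix it does so up to iterated logarithms. We have not removed these iterated logarithms, optimized the constants, or analyzed numerical discretizations of the convex problems. Eigenvectors and non-Gaussian data are not treated.

## APPENDIX A: PROOF OF PROPOSITION 1

We may take $R$ diagonal and $Y=R^{1/2}X$, with $X$ standard Gaussian. If the rows of $X$ are $\xi_i^H$, then $G=\sum\gamma_i\xi_i\xi_i^H$. Put $\kappa_i(z)=\gamma_i/(z-\gamma_i)$, so that $\|\kappa(z)\|^2=V_\gamma(z)\le v$ on $\mathcal R$.

**1) An orthogonal expansion.** Let $H^m_{ii'}=X_{im}\bar X_{i'm}-\delta_{ii'}$. For $A\subset\{1,\dots,M\}$ with $|A|\le N$, let $D_A$ be the average of $\det[H^{m(i)}_{ii'}]_{i,i'\in A}$ over injections $m:A\to\{1,\dots,N\}$. Set $D_\emptyset=1$. Multilinearity in the rows gives

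$$\det(X_SX_S^H)/(N)_{|S|}=\sum_{A\subset S}D_A\qquad(|S|\le N).$$

By Cauchy–Binet, the polynomial in $1/z$

$$\tilde\chi(z)=\sum_{|A|\le N}D_A\prod_{i\in A}(-\gamma_i/z)\prod_{i\notin A}(1-\gamma_i/z)$$

has coefficient $(-1)^je_j(G)/(N)_j$ in each degree $j\le N$.

For $|A|=j$, the expansion of $(N)_jD_A$ has $j!(N)_j$ terms. Each is a product of independent centered variables of variance at most $2$. Two terms are uncorrelated unless they use the same columns and the same unordered pair $\{i,i'\}$ in each column. A given term has at most $2^j$ such partners. Thus the $D_A$ are orthogonal, and $E|D_A|^2\le4^jj!/(N)_j\le j!(4e/N)^j$.

Define

$$P_u(\kappa)=e^{(u-1)\sum\kappa_i}\sum_{|A|\le N}D_A\prod_{i\in A}(-u\kappa_i)\prod_{i\notin A}(1-(u-1)\kappa_i).$$

At $\kappa=\kappa(z)$ this equals $e^{(u-1)\sum\kappa_i}\tilde\chi(z/u)/\chi_\gamma(z)$. A Gaussian polynomial of degree $2j$ has $L^p$ norm at most $p^j$ times its $L^2$ norm, for $p\ge2$ [19, Ch. 5]. Also, $\sum_{|A|=j}\prod_A|\kappa_i|^2\le\|\kappa\|^{2j}/j!$. For $\|\kappa\|\le2\sqrt v$ and $N\ge Cp^2v$, it follows that

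$$\|P_1(\kappa)-1\|_p\le Cp\sqrt{v/N},\qquad \|P_u(\kappa)\|_p\le2e^{C\sqrt{Nv}}\quad(|u|=2).\tag{6}$$

For the second bound we used $|(1-\zeta)e^\zeta|\le e^{|\zeta|^2/2}$ outside $A$, and $\sum_A|\kappa_i|\le\sqrt N\|\kappa\|$ inside $A$.

**2) Uniformity.** For $0<s\le1$, the set $\kappa(\mathcal R)$ can be covered by $\Lambda s^{-3}$ balls of radius $s\sqrt v$. In case 1 we may take $\Lambda=C$, because $\kappa$ is Lipschitz in $1/z$ with constant $C\rho\sqrt v$.

In case 2, write $z=x+(a+\mathrm i)y$ with $|a|\le L$. We have $|z-\gamma_i|\ge|x+\mathrm iy-\gamma_i|/(2L)$ and $(y-y')^2\le|y^2-y'^2|$. These imply

$$\|\kappa(z)-\kappa(z')\|\le CL^3|V_\gamma(x+\mathrm iy)-V_\gamma(x+\mathrm iy')|^{1/2}+|a-a'|\sqrt v.$$

Since $V_\gamma(x+\mathrm iy)\in[0,v]$, we may take $\Lambda=CL^7$.

Suppose that a holomorphic random function has $L^p$ norm at most $B$ on $\{\|\kappa\|\le2\sqrt v\}$. By Cauchy's estimate, it is Lipschitz in $L^p$, with constant $CB/\sqrt v$, on $\{\|\kappa\|\le\sqrt v\}$. For $p\ge4$, chaining over nets of radii $2^{-j}\sqrt v$ bounds the $L^p$ norm of its supremum over $\kappa(\mathcal R)$ by

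$$CB\sum_{j\ge0}(\Lambda8^j)^{1/p}2^{-j}\le CB\Lambda^{1/p}.$$

Take $p=4+\log(\Lambda/\alpha)$. By (6) and Markov's inequality, with probability at least $1-2\alpha/3$, uniformly on $\mathcal R$,

$$|\tilde\chi/\chi_\gamma-1|\le Cp\sqrt{v/N},\qquad \operatorname*{avg}_{|u|=2}|P_u(\kappa(z))|\le Ce^{C\sqrt{Nv}}.\tag{7}$$

**3) Truncation.** The identity $e_j(G-tI_N)=\sum_l\binom{N-l}{j-l}(-t)^{j-l}e_l(G)$ shows that $e^{\hat t/z}\hat\chi(z)$ is the value at $u=1$ of the degree $N$ Taylor polynomial of $u\mapsto e^{u\hat t/z}\tilde\chi(z/u)$. Cauchy's remainder formula gives

$$|(\hat\chi-\tilde\chi)/\chi_\gamma|\le2^{-N}e^{3|\hat t/z-\sum\kappa_i|}\operatorname*{avg}_{|u|=2}|P_u(\kappa(z))|.\tag{8}$$

Put $t_0=\sum_{i>N/2}\gamma_i$ and let $z\in\mathcal R$. Since $|\kappa_i|\ge\gamma_i/(|z|+\gamma_i)$, for $i>N/2$ we have $\gamma_i\le C|z|\sqrt{v/N}$ and $\gamma_i\le2|z||\kappa_i|$. Consequently,

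$$\Big|\sum\kappa_i-\frac{t_0}z\Big|\le\sum_{i\le N/2}|\kappa_i|+\sum_{i>N/2}\frac{\gamma_i|\kappa_i|}{|z|}\le C\sqrt{Nv}.$$

Bernstein's inequality on a $1/4$-net of the sphere gives, with probability at least $1-2e^{-N}$,

$$\Big\|\sum_{i>N/2}\gamma_i\xi_i\xi_i^H-t_0I_N\Big\|\le C\Big(N\sum_{i>N/2}\gamma_i^2\Big)^{1/2}+CN\max_{i>N/2}\gamma_i.$$

The right side is at most $C|z|\sqrt{Nv}$ for every $z\in\mathcal R$. The remaining part of $G$ is positive semidefinite and singular, so the same quantity bounds $|\hat t-t_0|$. Thus (8) is at most $C2^{-N}e^{C\sqrt{Nv}}$. Together with (7), this proves the proposition when $C_1$ is large enough. ∎

## APPENDIX B: PROOF OF PROPOSITION 2

Let $C_0$ be a large absolute constant and let $\delta$ be small, depending on $\tau$. If $x<C_0r/\delta$, replace $(x,r)$ by $(0,x+r)$. This preserves (3) and, by (1), decreases $V_\gamma(x+\mathrm ir)$ by at most a factor depending on $\delta$. With $\varrho=r/\delta$, we may therefore assume that

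$$x=0\ \text{ or }\ x\ge C_0\varrho,\qquad w:=V_\gamma(x+\mathrm i\varrho)\ge Bn,$$

where $B$ is as large as we wish.

Total variation is lower semicontinuous under weak convergence. We may thus perturb the eigenvalues of $\gamma$ and $\gamma'$ in $[x-r,x+r]$ so that they are all positive and distinct. Then (3) holds with $2r^j$ for $j\le M$, which is all that will be used. Zero eigenvalues outside the interval are ignored.

**1) A path from $\gamma$ to $\gamma'$.** Start at $h=\gamma$. Each unfinished eigenvalue $h_i$ will move monotonically along the segment that joins it to $\gamma'_i$. Give this segment the sign of $\gamma'_i-h_i$. Since both spectra are ordered, segments of opposite signs are disjoint and ordered by their indices. This remains true as they shrink.

Suppose that the signs form $k$ maximal runs. Choose one eigenvalue from each run and relabel them $h_1>\dots>h_k$. With $\sigma$ the sign of the first run, move them according to

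$$\dot h_l=\sigma\Big/\prod_{l'\ne l}(h_l-h_{l'}).$$

These velocities alternate in sign, so all $k$ eigenvalues approach their targets without colliding. When one arrives, repeat the construction. The order $k$ never increases, and the path reaches $\gamma'$ after finitely many steps. For any function $g$,

$$\sum_l\dot h_l\,g(h_l)=\sigma\,g[h_1,\dots,h_k],\tag{9}$$

where the brackets denote a divided difference.

Let $t_k$ be the total time spent at order $k$. When that order is first reached, choose $k-1$ points separating the runs, and let $q$ be the monic polynomial with those roots. Put $\Phi=\sum_i\int_{h_i}^{\gamma_i'}q$. All its terms have the same sign, and by (9), $|\Phi|$ decreases at unit rate while the order is $k$. Also by (9), the earlier motions, all of higher order, did not change $\Phi$. Expanding $q$ about $x$ and using (3) gives

$$t_k\le|\Phi(0)|\le(2r)^k.\tag{10}$$

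Put $a_i=h_i^2/((h_i-x)^2+\varrho^2)$. Along the path, $\sum a_i\asymp w$. If $x\ge C_0\varrho$, each $a_i$ changes by a bounded factor. If $x=0$, the weights in the interval are comparable to $h_i^2/\varrho^2$. Their sum of squares $\sum h_i^2$ changes only at orders one and two, and by at most $2rt_1+2t_2\le12r^2$.

**2) Representing the derivative of the law.** Write $G=\sum h_i\xi_i\xi_i^H$, with independent standard Gaussian $n$-vectors $\xi_i$. Let $b=1/2$ in the real case and $b=1$ in the complex case. For $T\succeq0$,

$$Ee^{-b\operatorname{tr}TG}=\prod_i\det(I_n+h_iT)^{-b}.$$

Let $E_T$ denote expectation under the law tilted by $e^{-b\operatorname{tr}TG}$. Under it, the $\xi_i$ are independent with covariances $(I_n+h_iT)^{-1}$. We say that $Z$ *represents* $\phi(T)$ if $E_TZ=\phi(T)$ for all $T\succeq0$. Products of variables that depend on disjoint sets of $\xi_i$ represent the corresponding products.

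Put $U(z)=T(I_n+zT)^{-1}$. Suppose that $Z_t$ represents $\sum_l\dot h_l\operatorname{tr}U(h_l)$ at time $t$. By uniqueness of Laplace transforms, the difference between the final and initial laws of $G$ is $-b\int E[Z_t1_{\{G_t\in\cdot\}}]\,dt$. Therefore

$$d_n(\gamma,\gamma')\le\int\|Z_t\|_2\,dt.\tag{11}$$

The matrix $H_i=I_n-\xi_i\xi_i^H$ represents $u_i=h_iU(h_i)$. For a set $S$ of $j$ indices, let $H_S$ be the average of the $j!$ ordered products of the $H_i$, $i\in S$. It represents $\prod_Su_i$, and different sets $S$ give orthogonal variables. For $j\ge1$ and any deterministic matrix $A$, we claim that

$$E|\operatorname{tr}(H_SA)|^2\le\|A\|^2C^j(n+j)^j/j!.\tag{12}$$

Indeed, $E[(H_i)_{\mu\nu}\overline{(H_i)_{\mu'\nu'}}]=\delta_{\mu\mu'}\delta_{\nu\nu'}$, with the additional term $\delta_{\mu\nu'}\delta_{\nu\mu'}$ in the real case. Each resulting contraction is a product of traces, bounded by $\|A\|^2$ times its value at $A=I_n$.

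For $A=I_n$, the second moment is at most $1/j!$ times the number of the following objects: a closed walk of length $j$ in $\{1,\dots,n\}$, together with an ordering and orientation of its edges that again forms a closed walk. A walk visiting each vertex $\mu$ exactly $m_\mu$ times admits at most $2j\prod(2m_\mu)^{m_\mu}\le C^j\prod m_\mu!$ such choices. The sum of $\prod m_\mu!$ over all walks is $n(n+1)\cdots(n+j-1)$. This proves (12).

For a multi-affine polynomial $p=\sum_Sp_S\prod_Su_i$, define

$$H_p=\sum_Sp_SH_S,\qquad \|p\|_\lambda^2=\sum_S|p_S|^2\lambda^{-|S|}.$$

Apply $(n+j)^j/j!\le\theta^{-j}e^{\theta(n+j)}$ in (12), with $\theta$ a suitable multiple of $\lambda$. For an absolute constant $C_2$ and $0<\lambda\le1/C_2$, we obtain

$$E|\operatorname{tr}(H_pA)|^2\le\|A\|^2e^{C_2\lambda n}\|p\|_\lambda^2\tag{13}$$

if $p_\emptyset=0$. In general (13) holds with an extra factor $n^2$.

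**3) Interpolation.** Put $s_1=8\varrho^2/\max(x,C_0\varrho)^2$, with $C_0$ so large that $16s_1\le1/C_2$. For $0\le s\le s_1$, define $q_i(s)=\min(1,sa_i)$ and

$$\Pi_s(z)=\prod_i\Big(1-q_i+q_i\frac{h_i-z}{h_i}u_i\Big),\qquad Q(z)=\int_0^{s_1}\sum_j\frac{q_j'(s)}{h_j}\,u_j\,\Pi_s^{(j)}(z)\,ds,$$

where $\Pi^{(j)}_s$ omits the $j$th factor. If $x=0$, we first set aside two disjoint index sets $B_1,B_2$, each of total weight $\sum a_i\in[n+11,n+12]$, and put $q_i=0$ on them. This is possible because then $a_i\le1$ and $w\ge Bn$.

The resolvent identity $U(z)\,(1-(h_j-z)U(h_j))=U(h_j)$ gives, on differentiating $\Pi_s$ in $s$,

$$U(z)=Q(z)+\Pi_{s_1}(z)U(z),\qquad z\ge0.\tag{14}$$

Since $s_1a_i\le16$, we have $\sum q_i\ge csw$. For $|z-x|\le\varrho$ we also have $|h_i-z|^2/h_i^2\le2/a_i$. The squared $\|\cdot\|_{8s}$ norm of the $i$th factor of $\Pi_s$ is therefore at most $(1-q_i)^2+q_i/4\le e^{-3q_i/4}$. This norm is multiplicative over disjoint variables, so

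$$\|\Pi_s(z)\|_{8s}^2,\ \|\Pi_s^{(j)}(z)\|_{8s}^2\le Ce^{-csw}.\tag{15}$$

A monomial indexed by $S$ occurs in at most $|S|\le2^{|S|}$ terms of the integrand of $Q$. By Cauchy–Schwarz, the squared $\|\cdot\|_{16s}$ norm of that integrand is at most

$$\frac Cs\sum_j\frac{a_j^2}{h_j^2}\,e^{-csw}\le\frac{Cw}{s\varrho^2}\,e^{-csw}.$$

Using (13) and $w\ge Bn$,

$$\|\operatorname{tr}H_{Q(z)}\|_2\le\frac C\varrho\int_0^\infty\sqrt{w/s}\;e^{Csn-csw}\,ds\le\frac C\varrho,\qquad |z-x|\le\varrho.$$

Now $Q$ is a polynomial in $z$. By (9) and Cauchy's formula for divided differences, $\sum_l\dot h_l\operatorname{tr}Q(h_l)$ has a representation of norm at most $C(2/\varrho)^k$. By (10), its total contribution to (11) is at most

$$C\sum_{k\ge1}(4r/\varrho)^k\le C\delta.\tag{16}$$

If $x\ge C_0\varrho$, each moving eigenvalue has $a_l\ge x^2/(8\varrho^2)$. Hence $q_l(s_1)=1$ and $\Pi_{s_1}(h_l)=0$. The remainder in (14) vanishes, and this case is complete.

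**4) The remainder when $x=0$.** We first represent $T$ itself. Take a set of indices with total weight in $[n+10,n+12]$. Let $X$ have rows $\xi_i^H$ indexed by this set, and put

$$\Gamma=\operatorname{diag}(h_i),\quad D=\operatorname{diag}(a_i),\quad W=X^HDX,\quad\Psi=\Gamma^{-1}DXW^{-1}.$$

Then $X^H\Gamma\Psi=I_n$. For Hermitian $A$ (symmetric in the real case), the derivative of $G$ along the vector field $\Psi A/2$ is $A$. By Gaussian integration by parts, the Gaussian divergence of this field represents $-b\operatorname{tr}TA$. Summing over an orthonormal basis of matrices $A$ gives a matrix $\Xi$ that represents $T$.

Since $\|\Gamma^{-1}D^{1/2}\|\le1/\varrho$,

$$\|\Psi\|\le\varrho^{-1}\|W^{-1}\|^{1/2},\qquad \|d\Psi\|_F\le3\varrho^{-1}\|W^{-1}\|\,\|D^{1/2}dX\|_F.$$

The function $E\operatorname{tr}W^{-2}$ is convex and decreasing in $(a_i)$. This vector dominates a convex combination of indicators of sets of size $n+10$. Hence $E\operatorname{tr}W^{-2}$ is at most its value for a white Wishart matrix with $n+10$ degrees of freedom, which is $O(n^2)$.

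The fields are thus in the Gaussian Sobolev space $W^{1,2}$, their singular set having codimension greater than two. The squared $L^2$ norm of a Gaussian divergence is at most the squared $W^{1,2}$ norm of the field [20, Prop. 1.3.1]. It follows that $E\|\Xi\|^2\le Cn^C/\varrho^2$.

Write $\Pi=\Pi_{s_1}$ and decompose

$$\Pi(h_l)U(h_l)=\Pi(0)T+(\Pi(h_l)-\Pi(0))T-h_l\Pi(h_l)T^2(I_n+h_lT)^{-1}.$$

Represent the factors $T$ using $B_1\setminus\{l\}$ and $B_2\setminus\{l\}$, and represent $(I_n+h_lT)^{-1}$ by $\xi_l\xi_l^H$. The polynomial $\Pi(h_l)$ does not involve $u_l$. Hence the factors in each term use disjoint variables. By (15) and Schwarz's lemma, $\|\Pi(h_l)-\Pi(0)\|_{8s_1}\le Ce^{-cw}h_l/\varrho$. Conditioning on the other factors and applying (13), we represent $\sum_l\dot h_l\operatorname{tr}\Pi(h_l)U(h_l)$ with norm at most

$$Cw^Ce^{-cw}\Big(\varrho^{-1}\Big|\sum_l\dot h_l\Big|+\varrho^{-2}\sum_lh_l|\dot h_l|\Big).$$

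The first sum vanishes except at order one, so its integral is $t_1\le2r$. By monotonicity of the motion, the second integrates to $\frac12\sum|\gamma_i'^2-\gamma_i^2|\le Cw\varrho^2$. The remainder therefore contributes at most $Cw^Ce^{-cw}$ to (11). Choosing $\delta$ small and then $B$ large, and adding (16), completes the proof. ∎

## APPENDIX C: PROOF OF PROPOSITION 3

Let $\nu$ be the counting measure of $\gamma$, and put $F(t)=\nu'(t,\infty)-\nu(t,\infty)$. In the upper half-plane,

$$f(z)=\int\frac{F(t)}{t-z}\,dt$$

is the logarithm of $\chi_{\nu'}/\chi_\nu$ that vanishes at infinity. By continuity, $|f|\le2\epsilon$ on the intersection of the cones. Put $J=\lceil\log_2(N/\epsilon)\rceil$.

**1) Local averages of $F$.** Let $\psi$ be real and compactly supported, with

$$\|\psi^{(j)}\|_1\le S\,j!\,(4y)^{-j}\qquad(0\le j\le J).$$

Suppose that both cones contain $\{t+\mathrm is:\operatorname{dist}(t,\operatorname{supp}\psi)\le y,\ y\le s\le3y\}$. We claim that

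$$\Big|\int\psi F\Big|\le C\epsilon S.\tag{17}$$

For $t\in\operatorname{supp}\psi$ and $0<s\le2y$, put $z=t+\mathrm is$ and $z_0=t+2\mathrm iy$. By (5) and Cauchy–Schwarz,

$$|z^2f'(z)-z_0^2f'(z_0)|\le CNy^2/s.$$

Since $|f'(z_0)|\le2\epsilon/y$, this gives $|f'(z)|\le CNy^2/s^3$.

The function $\phi(s)=\int\psi(t)f(t+\mathrm is)\,dt$ satisfies $\operatorname{Im}\phi(0+)=\pi\int\psi F$. Expand it to order $J$ about $s=2y$, moving derivatives onto $\psi$. The term of order $j$ is at most $2\epsilon S2^{-j}$. The remainder is at most

$$S(4y)^{-J}\int_0^{2y}s^J\,CNy^2s^{-3}\,ds\le CSN2^{-J}.$$

This proves (17).

We use the classical cutoffs of [21, Thm. 1.3.5]. Let $\varphi_y$ be the convolution of the centered uniform densities of widths $16y/j$, for $1\le j\le J+1$. It is a probability density with $\|\varphi_y^{(j)}\|_1\le j!(8y)^{-j}$ for $j\le J$. Its support has length at most $16y(1+\log(J+1))$. We choose $\epsilon$ small relative to the absolute constants below. We then choose $C_*$ so that this length is at most $Ly/100$.

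**2) The distance between the quantiles.** Suppose that $y:=4|x-x'|/L>\eta$. Between $x$ and $x'$, the function $F$ has constant sign and $|F|\ge1$. Convolve $\varphi_y$ with the indicator of the middle half of that interval. The result $\psi$ is supported in the interval, and $|\int\psi F|\ge Ly/8$. But (17) applies with $S=Ly$, a contradiction for small $\epsilon$. Hence $|x-x'|\le L\eta/4$.

**3) Construction of $\gamma'$.** Put $\ell=L\eta/3$ and $\theta=1_{[x-3\ell/2,\,x+3\ell/2]}*\varphi_\eta$. Then $\theta=1$ on $[x-\ell,x+\ell]$, which contains $x'$ in its interior, and $\theta$ vanishes outside $\mathcal J=[x-2\ell,x+2\ell]$. Bound (17) applies at height $\eta$ to functions supported in $\mathcal J$.

Consider the positive measure $\tilde\nu=(1-\theta)\nu+\theta\nu'$. Its tail function differs from that of $\nu$ by

$$\tilde F(t)=\theta(t)F(t)+\int_t^\infty\theta'F.$$

Apply (17) separately to the two transitions of $\theta$. Each contributes at most $C\epsilon<1/4$ in absolute value to the last integral. Rounding the tail function of $\tilde\nu$ therefore gives a spectrum $\gamma'$ with $M$ entries that agrees with $\gamma$ outside $\mathcal J$. On $[x-\ell,x+\ell]$, the tail functions of $\tilde\nu$ and $\nu'$ differ by less than $1/4$. The definition of a $k$th quantile then gives $\gamma'_k=x'$.

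Finally, let $P(t)=(t-x)^j-(-2\ell)^j$. Rounding changes the tail function by at most $1/2$, so the difference of sums in (3) is within $(C\ell)^j$ of

$$\int_{\mathcal J}P'\tilde F=\int P\theta\,d(\nu'-\nu)=\int(P\theta)'F.$$

On $\mathcal J$, Cauchy's estimates give $|P^{(l)}|\le l!\,\ell^{-l}(C\ell)^j$. Also $\|\theta^{(l+1)}\|_1\le2\,l!(8\eta)^{-l}$ and $\ell\ge8\eta$. By Leibniz's rule, $\psi=(P\theta)'$ satisfies the hypothesis of (17) with $y=\eta$ and $S=(C\ell)^j$. Thus (3) holds with $r=CL\eta$. ∎
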